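\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Polling systems with switch-over times in random environment:
optimal gated-type policies in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
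We consider a cyclic polling system with positive switch-over times whose
parameters are drawn independently at each visit. The server fixes the number of
customers to be served before these parameters are revealed. Under fourth moment
and nondegeneracy conditions we prove that, as the load $\rho$ tends to $1$, the
least mean workload is asymptotic to $\gamma r\sigma^{2}(1-\rho)^{-2}$. Here $r$
is the mean work arriving during the switch-overs of a cycle, $\sigma^{2}$
measures the variance of the load, and $\gamma\approx1.45$ is a universal
constant. Among binomial policies, which lead to multitype branching processes in
random environment, the best constant is $2$. For every asymptotically best
family of binomial policies the tail exponent of the busy period tends to $3$.
\end{abstract}

\section{Introduction}

Polling systems whose parameters are renewed at random when the server changes
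its station were studied in \cite{MMPP07} and \cite{MMPP08}. Vatutin
\cite{V09}, \cite{V10} treated them by means of multitype branching processes in
random environment. He showed that, under moment and regularity conditions, the
tail of the busy period has order $y^{-\kappa}$, where $\kappa$ is determined by
products of the random mean matrices. In all these papers the service discipline
is given. We ask how small the mean workload can be made by choosing the
discipline, and what $\kappa$ becomes when the choice is made well.

The question belongs to the setting of \cite{V10}, where a random environment
and positive switch-over times occur together. In a constant environment long
visits compensate for the switch-over times. With zero switch-over times short
visits average out the environment. In either case a load $\rho<1$ can be carried
with mean workload $O((1-\rho)^{-1})$. When both features are present, the two
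remedies conflict.

We solve the problem in heavy traffic for policies of gated type, that is, those
which fix the size of a batch before its parameters are known. The parameters are
assumed independent from visit to visit and subject to Condition H below. The
least mean workload turns out to have order $(1-\rho)^{-2}$, and we find its
exact asymptotics. It is attained by batches of the order of the square root of
the workload. Binomial policies, which fall within the framework of \cite{V10},
lose at least the factor $2/\gamma\approx1.38$. Their optimal tuning leads to
$\kappa\to3$, whatever the number of stations and the law of the environment.

Section \ref{Smodel} describes the model and related work, and Section
\ref{Sres} contains the statements. Estimates valid for all policies are
collected in Section \ref{Saux}. They are used in Section \ref{Sopt} to find the
optimal workload, and in Section \ref{Sbin} to analyze binomial policies.

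\section{Polling systems in random environment}\label{Smodel}

A single server visits stations $1,\ldots,m$, $m\geq2$, in cyclic order, and
keeps moving when the system is empty. We write $\be_{i}$ for the unit vectors,
$\|\cdot\|$ for the $\ell^{1}$ norm and $\|\cdot\|_{q}$ for the $L^{q}$ norm of
a random variable or vector.

At each visit to station $i$ a probability law $\chi$ on
$\mathbb{N}_{0}^{m}\times[0,\infty)$ is drawn, independently of the past, from a
distribution depending only on $i$. We call $\chi$ the \textit{environment} of
the visit. Given $\chi$, the services of this visit are described by iid vectors
$(\theta_{i1},\ldots,\theta_{im};\phi_{i})$ with law $\chi$. A service lasts for
time $\phi_{i}$, and at its end the served customer is replaced by $\theta_{ij}$
customers at station $j$, $j=1,\ldots,m$. The switch-over which follows is
described by an independent vector $(\zeta_{i1},\ldots,\zeta_{im};\tau_{i})$. It
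lasts for time $\tau_{i}$, and at its end $\zeta_{ij}$ customers join station
$j$. These rules are taken from \cite{V10}, where random arrival rates, service
times and feedback probabilities are expressed in this form. We require in
addition that different visits of one cycle be independent.

Put $h_{ij}:=\E[\theta_{ij}\,|\,\chi]$ and assume that the matrix
$\bar H:=(\E h_{ij})$ is irreducible. Its Perron root $\rho=1-\eps<1$ is called
the \textit{load}. Let $\mathbf{b}=(b_{1},\ldots,b_{m})'$ be a positive vector
with $\bar H\mathbf{b}=\rho\mathbf{b}$. For a vector $\bQ$ of queue lengths set
\[
\bX:=(b_{1}Q_{1},\ldots,b_{m}Q_{m}),\qquad V:=\|\bX\|,
\]
and call $V$ the \textit{workload}. Further, let
\[
\xi_{ij}:=\frac{h_{ij}b_{j}}{\rho b_{i}},\qquad
\bxi_{i}:=(\xi_{i1},\ldots,\xi_{im}),\qquad \xi_{i}:=\|\bxi_{i}\|.
\]
The matrix $P:=(\E\xi_{ij})$ is stochastic. Denote its rows by $P_{i}$ and its
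stationary distribution by $\bp=(p_{1},\ldots,p_{m})$. The answers depend on the
system through two numbers,
\[
\sigma^{2}:=\sum_{i=1}^{m}p_{i}^{2}\sigma_{i}^{2},\quad
r:=\sum_{i=1}^{m}r_{i},\qquad\text{where}\quad
\sigma_{i}^{2}:=\Var\xi_{i},\quad r_{i}:=\sum_{j=1}^{m}b_{j}\E\zeta_{ij}.
\]

We consider a family of systems indexed by $\eps\downarrow0$. The dependence on
$\eps$ is suppressed, and parameters and their limits are denoted by the same
letters.

\medskip
\textbf{Condition H.}

(H1) The fourth moments of $\theta_{ij},\phi_{i},\zeta_{ij},\tau_{i}$ are
bounded. Each of the vectors $(\theta_{ij})_{j}$ and $(\zeta_{ij})_{j}$ vanishes
with positive probability.

(H2) $\bar H$ converges to an irreducible matrix and $\mathbf{b}$ to a positive
vector.

(H3) For every $i$ the numbers $\E\phi_{i}$, $\E\tau_{i}$, $r_{i}$,
$\sigma_{i}^{2}$ and $\sum_{l}\Var\xi_{li}$ have positive limits.

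\begin{definition}
A policy is of gated type if at each polling instant it selects the number
$k\in\{0,\ldots,Q_{i}\}$ of customers to be served before the environment of the
visit is drawn. The choice may be randomized and may depend on the whole past.
\end{definition}

Let the system start empty at station $1$, and let $t_{n}$ be the end of the
$n$-th cycle. The \textit{mean workload} under a policy is
\[
J:=\limsup_{n\to\infty}\frac{1}{\E t_{n}}\,\E\int_{0}^{t_{n}}V(t)\,dt,
\]
and $J_{*}$ is the infimum of $J$ over all policies of gated type.

\begin{example}\label{Ex}
Customers arrive at station $j$ in a Poisson flow of rate $\lambda_{j}>0$. At
each visit to station $i$ a service time distribution with random mean $B_{i}$
is drawn. Then $h_{ij}=B_{i}\lambda_{j}$, we may take $b_{i}=\E B_{i}$, and
\[
\rho=\sum_{i}\lambda_{i}b_{i},\qquad
\sigma^{2}=\rho^{-2}\,\Var\sum_{i}\lambda_{i}B_{i},\qquad
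r=\rho\sum_{i}\E\tau_{i}.
\]
Let $\rho\uparrow1$ by multiplying all arrival rates by a common factor.
Condition H holds if the service and switch-over times have finite fourth
moments, $\Var B_{i}>0$ and $\E\tau_{i}>0$. Counting customers from their actual
arrival times changes $J$ by a bounded amount.
\end{example}

For Example \ref{Ex} in a constant environment, exhaustive service minimizes the
workload \cite{LSB90}. Gated and exhaustive service both give $J=O(1/\eps)$ by
the pseudo-conservation law \cite{BG87}. See \cite{Mei07} for heavy traffic
limits under the branching type disciplines of \cite{Res93}, and \cite{RW98},
\cite{HDP22} for asymptotically optimal control. If instead the switch-over times
vanish, serving one customer per visit turns Example \ref{Ex} into an $M/G/1$
queue, and again $J=O(1/\eps)$.

The closest precedent for the order $\eps^{-2}$ known to us is the lot-sizing
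model of Karmarkar \cite{Kar87}. There lots of a fixed size are treated as the
customers of an $M/M/1$ queue, and the optimal lead time contains the factor
$(1-\sqrt{\rho})^{-2}$. As in our model, the standard deviation of the time spent
on a lot grows in proportion to its size. Service periods that are sublinear in
the queue length were used in \cite{CM15} to stabilize networks with
reconfiguration delays. Our proofs use two standard devices: occupation measures
\cite{Bor88}, and the vanishing of the mean drift of test functions in steady
state (see, for instance, \cite{ES12}).

\section{Statement of main results}\label{Sres}

We show in Lemma \ref{Lode} that the equation
\begin{equation}\label{ode}
z'(t)=1-\frac{2t}{z^{2}(t)},\qquad t\geq0,
\end{equation}
has exactly one positive solution with $z(t)\sim\sqrt{2t}$ as $t\to\infty$. Put
$\gamma:=z(0)$.

\begin{theorem}\label{Tmain}
Under Condition H the least mean workload over all policies of gated type
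satisfies
\[
J_{*}\sim\gamma\,\frac{r\sigma^{2}}{(1-\rho)^{2}},\qquad\rho\uparrow1.
\]
Moreover, $1.446<\gamma<1.458$.
\end{theorem}

To describe policies attaining this value, set
\[
\bx:=\frac{\eps^{2}\bX}{r\sigma^{2}},\qquad v:=\|\bx\|.
\]
Let $\psi$ be a continuous function on $[0,\infty)$, bounded and bounded away
from zero. Under the \textit{square-root policy} with profile $\psi$, a server
polling station $i$ when the workload is $V>0$ serves
\begin{equation}\label{sqrt}
k=\lceil fQ_{i}\rceil\ \text{ customers},\qquad
f:=\min\Big\{1,\ \psi(v)\sqrt{\frac{r}{\sigma^{2}V}}\Big\}.
\end{equation}
Put $c(v):=\psi(v)\sqrt{v}$ and
\[
y_{\psi}(v):=\exp\int_{1}^{v}\frac{2(1-c(s))}{c^{2}(s)}\,ds .
\]
Let $\nu_{\psi}$ be the probability law on $(0,\infty)$ with density proportional
to $y_{\psi}/c^{2}$.

\begin{theorem}\label{Tsqrt}
Let Condition H hold and let policy (\ref{sqrt}) be used. Then, as $\eps\to0$,
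the stationary law of $\bx$ at the polling instants of any station converges to
the law of $v\bp$, where $v$ has law $\nu_{\psi}$, and
\[
\frac{\eps^{2}J}{r\sigma^{2}}\to\mathcal{J}(\psi):=\int v\,c(v)\,\nu_{\psi}(dv).
\]
There is a profile $\psi_{*}$, the same for all systems, with
$\mathcal{J}(\psi_{*})=\gamma$. For a constant profile
\begin{equation}\label{const}
\mathcal{J}(\psi)=\frac34+\frac{1}{\psi^{2}}+\frac{\psi^{2}}{8}.
\end{equation}
\end{theorem}

The constant $\psi=8^{1/4}$ gives $\mathcal{J}(\psi)=3/4+1/\sqrt2=1.4571\ldots$
Thus a rule in which $1-\rho$ does not appear is asymptotically within one per
cent of the optimum.

Next we consider \textit{binomial policies} \cite{Levy91}. Under such a policy
each customer found at station $i$ is selected for service independently with
probability $f_{i}\in(0,1]$. The choice $f_{i}\equiv1$ is gated service. Let
$J_{\mathrm{bin}}$ be the infimum of $J$ over these policies, and put
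\[
f^{+}:=\max_{i}f_{i},\qquad
\bar f:=\Big(\sum_{i=1}^{m}\frac{p_{i}}{f_{i}}\Big)^{-1},\qquad
\beta:=\frac{\sigma^{2}\bar f}{\eps}.
\]
The probabilities $f_{i}$ may depend on $\eps$.

\begin{theorem}\label{Tbin}
Let Condition H hold and let $\eps\to0$.

1) If $f^{+}\to0$ and $\beta\to\beta_{0}\in(0,2)$, then
\[
\frac{\eps^{2}J}{r\sigma^{2}}\to\frac{2}{\beta_{0}(2-\beta_{0})}.
\]

2) $J_{\mathrm{bin}}\sim2r\sigma^{2}\eps^{-2}$. This remains true if the
probabilities may be drawn at random, independently at each visit and
independently of the environment.

3) A family of binomial policies with nonrandom probabilities satisfies
$J\sim J_{\mathrm{bin}}$ if and only if $f^{+}\to0$ and $\beta\to1$.
\end{theorem}

Under a binomial policy the queue lengths at the moments $t_{n}$ form a multitype
branching process with immigration in random environment. In the coordinates
$\bX$ its mean matrix is
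\begin{equation}\label{A}
A=H^{(1)}\cdots H^{(m)},\qquad
\bX H^{(i)}=\bX+f_{i}X_{i}(\rho\bxi_{i}-\be_{i}).
\end{equation}
As in \cite{V10}, take iid copies $A_{1},A_{2},\ldots$ of $A$ and set
\[
s(q):=\lim_{n\to\infty}\big(\E\|A_{1}\cdots A_{n}\|^{q}\big)^{1/n},\qquad
\kappa:=\inf\{q>0:s(q)>1\}.
\]
Let $\Theta$ be the length of the busy period which starts when the server polls
station $1$ and the only customer of the system is there.

\begin{theorem}\label{Ttail}
Let Condition H hold and let a family of binomial policies with nonrandom
probabilities satisfy $J\sim J_{\mathrm{bin}}$. Then
\[
\kappa\to3,\qquad\eps\to0.
\]
For each fixed $x>0$ and all sufficiently small $\eps$ we have
$\E\Theta^{x}<\infty$ if $x<3$, and $\E\Theta^{x}=\infty$ if $x>3$. More
generally, if $f^{+}\to0$ and $\beta\to\beta_{0}\in(2/3,2)$, the same statements
hold with $1+2/\beta_{0}$ in place of $3$.
\end{theorem}

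The restriction to policies of gated type matters. A server that sees the
environment before choosing $k$, or that leaves when a timer expires, can do more
of its work in fast environments. Its critical load is then in general different
from $\rho=1$. We make no claim about such policies.

\section{Auxiliary results}\label{Saux}

From now on Condition H holds and $\eps$ is small. The letters
$K,K_{1},\ldots$ denote positive constants that do not depend on $\eps$ and may
change from line to line. In this section they do not depend on the policy
either. Put
\[
\cE(\by):=\sum_{i}p_{i}y_{i}\big(y_{i}-\langle P_{i},\by\rangle\big)
=\frac12\sum_{i,j}p_{i}P_{ij}(y_{i}-y_{j})^{2}.
\]
By (H2), for all $\by,\mathbf{z}\in\mathbb{R}^{m}$,
\begin{equation}\label{gap}
\max_{i,j}|y_{i}-y_{j}|^{2}\leq K\cE(\by),\qquad
\Big\|\mathbf{z}-\bp\sum_{i}z_{i}\Big\|\leq K\|\mathbf{z}-\mathbf{z}P\|.
\end{equation}

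A \textit{step} is a visit together with the following switch-over. Consider a
step at station $i$. Let $\cF$ be the $\sigma$-algebra of the past, including
the chosen $k$, and put
\[
u:=b_{i}k\leq V,\qquad a:=\eps u/r .
\]
Given $\chi$, the customers produced by the visit form a sum of $k$ iid vectors.
Hence the increment of $\bX$ over the step is
\begin{equation}\label{step}
\Delta\bX=u(\rho\bxi_{i}-\be_{i})+\mathbf{r}_{i}+\boldsymbol{\eta},
\end{equation}
where $\mathbf{r}_{i}:=(b_{j}\E\zeta_{ij})_{j}$,
$\E[\boldsymbol{\eta}\,|\,\cF,\chi]=0$ and
$\E[\|\boldsymbol{\eta}\|^{4}\,|\,\cF]\leq K(1+u)^{2}$. In the scaled variables
this gives
\begin{equation}\label{sstep}
\begin{gathered}
\Delta\bx=\frac{\eps}{\sigma^{2}}\,a(\bxi_{i}-\be_{i})+\boldsymbol{\omega},\\
\|\E[\boldsymbol{\omega}\,|\,\cF]\|\leq K\eps^{2}(1+a),\qquad
\E[\|\boldsymbol{\omega}\|^{2}\,|\,\cF]\leq K\eps^{3}(1+a^{2}),
\end{gathered}
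\end{equation}
and
\begin{equation}\label{dv}
\begin{gathered}
\E[\Delta v\,|\,\cF]=\frac{\eps^{2}}{\sigma^{2}}\Big(\frac{r_{i}}{r}-a\Big),\\
\E[(\Delta v)^{2}\,|\,\cF]=\frac{\eps^{2}\sigma_{i}^{2}}{\sigma^{4}}\,a^{2}
+O(\eps^{3}(1+a^{2})).
\end{gathered}
\end{equation}

Given $\cF$, the mean duration of the step is $d_{i}u+\E\tau_{i}$, where
$d_{i}:=\E\phi_{i}/b_{i}$. Let $w$ be the conditional mean of the integral of
$V(t)$ over the step. During the $l$-th service the workload is $V-(l-1)b_{i}$
plus the work produced by the earlier services. During the switch-over its
conditional mean is $V-\eps u$. Therefore
\begin{equation}\label{w}
d_{i}\Big(Vu-\frac{u^{2}}{2}\Big)+\rho V\E\tau_{i}\ \leq\ w\ \leq\
d_{i}Vu+Ku^{2}+V\E\tau_{i}.
\end{equation}
In particular, $w\geq K^{-1}V(1+u)$.

A policy is called \textit{Markov} if the conditional law of $k$ depends only on
$i$ and $\bQ$. Quantities related to the $i$-th step of a cycle are denoted by
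$\bQ^{(i)},\bx^{(i)},V_{i},v_{i},u_{i},a_{i},w_{i}$. The index $m+1$ refers to
the start of the next cycle.

\begin{definition}
A stationary regime is a Markov policy together with a law of $\bQ^{(1)}$ such
that $\bQ^{(m+1)}\overset{d}{=}\bQ^{(1)}$ and $\sum_{i}\E w_{i}<\infty$. Its cost
is
\[
\sum_{i}\E w_{i}\Big/\sum_{i}(d_{i}\E u_{i}+\E\tau_{i}).
\]
\end{definition}

\begin{lemma}\label{Lred}
1) If a policy of gated type has $J<\infty$, there is a stationary regime of cost
at most $J$. If the policy is Markov, the regime may be taken with the same
policy.

2) Let a Markov policy give $k\geq1$ with positive probability whenever
$Q_{i}\geq1$. If it has a stationary regime, then the law of $\bQ^{(1)}$ is
unique and the cost equals $J$.
\end{lemma}

\textbf{Proof}. 1) Let $\mu_{i}^{n}$ be the law of $(\bQ,k)$ at the polling
instants of station $i$, averaged over the first $n$ cycles. By (\ref{step}),
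\[
0\leq\frac{\E V(t_{n})}{n}=r-\eps\sum_{i}\int u\,d\mu_{i}^{n}.
\]
So $\E t_{n}/n$ is bounded in $n$, and hence so is
$\sum_{i}\int w\,d\mu_{i}^{n}$. By (\ref{w}) the sets $\{w\leq M\}$ are finite
and $u^{2}\leq Kw$. Thus, along a subsequence, $\mu_{i}^{n}\to\mu_{i}$ in total
variation and the means of $u$ converge.

One step carries $\mu_{i}^{n}$ to the $\bQ$-marginal of $\mu_{i+1}^{n}$, with
indices modulo $m$ and an error $O(1/n)$. Hence the $\mu_{i}$ define a stationary
regime. Its cost is at most $J$ by Fatou's lemma. If the conditional law of $k$
is fixed, it is preserved in the limit.

2) By (H1) the chain $\bQ(t_{n})$ can reach $\mathbf{0}$ from every state. Its
stationary law is therefore unique and gives some mass $\pi_{0}>0$ to
$\mathbf{0}$. If $\mu_{i}$ is the law of $(\bQ,k)$ in the regime, then
$\mu_{i}^{n}\to\mu_{i}$ and $\mu_{i}^{n}\leq\mu_{i}/\pi_{0}$. The statement
follows by dominated convergence. \qed

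For a stationary regime put
\[
\Gamma:=\sum_{i=1}^{m}\E[v_{i}a_{i}]<\infty .
\]

\begin{lemma}\label{Lbasic}
Every stationary regime has the following properties.

1) $\sum_{i}\E a_{i}=1$ and $\E a_{i}=p_{i}+O(\eps)$.

2) $K^{-1}\leq\E a_{i}^{2}\leq K\Gamma$, $\E v_{i}\leq K\Gamma$,
$\|\bx^{(i+1)}-\bx^{(i)}\|_{2}\leq K\eps\sqrt{\Gamma}$, and
\begin{equation}\label{quad}
2\Gamma=2\sum_{i}\frac{r_{i}}{r}\,\E v_{i}
+\frac{1}{\sigma^{2}}\sum_{i}\sigma_{i}^{2}\,\E a_{i}^{2}+O(\eps\Gamma).
\end{equation}

3) Let $F\in C^{2}([0,\infty)^{m})$. If $\|\nabla F(\mathbf{0})\|$ and the second
derivatives of $F$ are bounded by $M$, then
\begin{equation}\label{test}
\Big|\sum_{i}\E\big[a_{i}\langle\nabla F(\bx^{(i)}),P_{i}-\be_{i}\rangle\big]\Big|
\leq KM\eps\Gamma .
\end{equation}

4) For $\varphi(v)=v$, and for each fixed $\varphi\in C_{c}^{\infty}(\mathbb{R})$,
\begin{equation}\label{bal}
\E[a_{j}\varphi(v_{j})]=p_{j}\sum_{i}\E[a_{i}\varphi(v_{i})]+O(\eps\Gamma).
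\end{equation}

5) The cost of the regime is $r\sigma^{2}\eps^{-2}\,\Gamma\,(1+O(\eps))$.
\end{lemma}

\textbf{Proof}. If $Y\overset{d}{=}Y'$ and $Y'-Y$ is integrable, then
$\E(Y'-Y)=0$. This follows by truncating both variables. For $F$ as in 3) the
increments of $F$ are integrable, since $\E[V_{i}(1+u_{i})]<\infty$ and
$u_{i}\leq V_{i}$. Consequently,
\begin{equation}\label{zero}
\sum_{i=1}^{m}\E\big[F(\bx^{(i+1)})-F(\bx^{(i)})\big]=0 .
\end{equation}

Let $\mathbf{z}:=(\E a_{1},\ldots,\E a_{m})$. For linear $F$, relations
(\ref{zero}) and (\ref{step}) give
\[
\mathbf{z}-\rho\,\mathbf{z}P=\frac{\eps}{r}\sum_{i}\mathbf{r}_{i}.
\]
Summing the coordinates we get $\sum_{i}z_{i}=1$, and (\ref{gap}) then gives 1).
In particular, $\E a_{i}^{2}\geq K^{-1}$.

Take $F=v^{2}$ and use (\ref{dv}). This gives (\ref{quad}) with the error
$O(\eps\sum_{i}\E a_{i}^{2})$. By (H3) we conclude that $\E a_{i}^{2}$ and
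$\E v_{i}$ are at most $K\Gamma$. The rest of 2) now follows, the bound on the
increments coming from (\ref{sstep}).

Apply Taylor's formula and (\ref{sstep}) in (\ref{zero}). The main term is
$\eps/\sigma^{2}$ times the sum in (\ref{test}). The error is at most
\[
KM\eps^{2}\sum_{i}\E\big[(1+v_{i})(1+a_{i})+a_{i}^{2}\big]\leq K_{1}M\eps^{2}\Gamma,
\]
which proves 3).

For $F=x_{j}\varphi(v)$ we have
$\langle\nabla F,P_{i}-\be_{i}\rangle=\varphi(v)(P_{ij}-I\{i=j\})$, because the
coordinates of $P_{i}-\be_{i}$ add up to zero. Hence 4) follows from 3) and
(\ref{gap}).

Finally, (\ref{w}), 2) and 4) show that the numerator of the cost is
$r^{2}\sigma^{2}\eps^{-3}\Gamma(\sum_{i}d_{i}p_{i}+O(\eps))$. By 1) the
denominator is $r\eps^{-1}(\sum_{i}d_{i}p_{i}+O(\eps))$. \qed

The last lemma of this section solves the limiting control problem.

\begin{lemma}\label{Lode}
Equation (\ref{ode}) has a unique positive solution with $z(t)\sim\sqrt{2t}$, and
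$\gamma=z(0)>1.446$. There is a continuous function $g$ on $[0,\infty)$ with
$g(0)=0$ and $g(v)\sim v$ at infinity, smooth and with $g'>0$ on $(0,\infty)$,
such that
\begin{equation}\label{hjb}
\sqrt{2g(v)g'(v)}=g(v)+\gamma-v,\qquad v>0 .
\end{equation}
The function $\psi_{*}(v):=\sqrt{2g(v)/(vg'(v))}$ tends to $2$ as $v\to0$ and to
$\sqrt2$ as $v\to\infty$.
\end{lemma}

\textbf{Proof}. For $\alpha\in\{0.21,\,0.25\}$ put $l(z):=z+1/2+\alpha/z$, and
let $z_{\alpha}(t)$ be the root in $(1.4,\infty)$ of $z^{2}-l(z)=2t$. On this
curve the right-hand side of (\ref{ode}) equals $l/z^{2}$, while
$z_{\alpha}'=2/(2z-l')$. The difference of these two numbers has the sign of
\[
l\,(2z-l')-2z^{2}=2\alpha-\frac12+\frac{\alpha}{2z^{2}}+\frac{\alpha^{2}}{z^{3}}.
\]
For $z\geq1.4$ this is negative if $\alpha=0.21$ and positive if $\alpha=0.25$.

Hence a solution lying between $z_{0.21}$ and $z_{0.25}$ at $t=n$ lies between
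them on all of $[0,n]$. Letting $n\to\infty$ along a subsequence, we obtain a
solution lying between them on $[0,\infty)$. It satisfies $z(t)\sim\sqrt{2t}$ and
$z(0)\geq z_{0.21}(0)>1.446$. The difference $D$ of two solutions with these
asymptotics satisfies $D'=(1+o(1))\sqrt{2/t}\,D$. Since $D=o(\sqrt t)$, it
vanishes identically.

The function $v(t):=t+\gamma-z(t)$ has derivative $2t/z^{2}$. It is equivalent to
$t^{2}/\gamma^{2}$ at zero and to $t$ at infinity. Let $g$ be its inverse. Then
$2gg'=z^{2}(g)$ and $z(g)=g+\gamma-v$, which is (\ref{hjb}). The limits of
$\psi_{*}$ follow from $\psi_{*}(v)\sqrt{v}=2g/z(g)$. \qed

\section{Proofs of Theorems \ref{Tmain} and \ref{Tsqrt}}\label{Sopt}

\textbf{Proof of Theorem \ref{Tsqrt}}. Here the constants may depend on $\psi$.
We first bound the stationary moments.

Under (\ref{sqrt}) we have $u\leq K\sqrt{V}$. Start a cycle from a state with
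workload $V$ and put $D:=V_{m+1}-V$. By (\ref{step}), applied successively to the
$m$ steps, $\|D\|_{4}\leq K\sqrt{1+V}$. If $V>0$, some station $j$ has
$X_{j}\geq V/m$, and its queue does not decrease before it is polled. Hence
$u_{j}\geq K^{-1}V/\sqrt{V_{j}}$. Since $\E V_{j}\leq V+r$, Jensen's inequality
gives $\E u_{j}\geq K_{1}^{-1}\sqrt{V}$. Thus
$\E D\leq r-K_{1}^{-1}\eps\sqrt{V}$, and
\[
\E(V+D)^{3}-V^{3}\leq-3K_{1}^{-1}\eps V^{5/2}+K(1+V^{2})
\leq-K_{1}^{-1}\eps V^{5/2}+K_{2}\eps^{-4}.
\]
By Foster's criterion and the accompanying moment bound
\cite[Theorem 14.3.7]{MT09}, there is a stationary regime with
$\E V_{1}^{5/2}\leq K\eps^{-5}$. Hence $\E v_{i}^{5/2}\leq K$ for all $i$.

The minimum in (\ref{sqrt}) equals $1$ only for bounded $V$. Therefore
\begin{equation}\label{ai}
a_{i}=c(v_{i})\,\frac{x_{i}^{(i)}}{v_{i}}+O(\eps),
\end{equation}
where the first term is taken to be zero if $v_{i}=0$. It follows that $a_{i}^{2}$
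and $v_{i}a_{i}$ are uniformly integrable and that $\Gamma$ is bounded. Also, the
increment of $v$ over a step has third absolute moment $O(\eps^{3})$.

Take any sequence $\eps\to0$ along which $\bx^{(1)}$ converges in law to some
$\bx$. By Lemma \ref{Lbasic}, 2), all the $\bx^{(i)}$ converge jointly to this
same vector. Apply (\ref{test}) to $F=\sum_{j}x_{j}^{2}/p_{j}$ and use
(\ref{ai}). In the limit we get
\[
\E\Big[\frac{c(v)}{v}\,\cE\Big(\frac{x_{1}}{p_{1}},\ldots,\frac{x_{m}}{p_{m}}\Big);\
v>0\Big]=0 .
\]
By (\ref{gap}), $\bx=v\bp$ almost surely. Hence $a_{i}$ converges to $p_{i}c(v)$,
jointly with $\bx^{(i)}$.

Let $\nu$ be the law of $v$. Apply (\ref{zero}) to $F=h(v)$, where
$h'=G\in C_{c}^{\infty}(\mathbb{R})$. Taylor's formula and (\ref{dv}) give
\[
\int\Big[(1-c)G+\frac12c^{2}G'\Big]d\nu=0 .
\]
This says that $(c^{2}\nu)'=2(1-c)\nu$ in the sense of distributions on
$\mathbb{R}$. So $c^{2}\nu$ has a density $y$ of locally bounded variation, which
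vanishes on $(-\infty,0)$ and has the jump $2\nu(\{0\})$ at zero. On $(0,\infty)$
it satisfies $y'=2(1-c)y/c^{2}$, and is therefore a multiple of $y_{\psi}$. As
$c^{2}(v)\leq Kv$, we have $y_{\psi}(0+)=0$. Thus $\nu$ has no atom at zero, and
$\nu=\nu_{\psi}$.

The limit does not depend on the sequence. By uniform integrability,
$\int c\,d\nu_{\psi}=\lim\sum_{i}\E a_{i}=1$ and $\Gamma\to\mathcal{J}(\psi)$.
Lemmas \ref{Lred} and \ref{Lbasic} give the asymptotics of $J$.

It remains to compute $\mathcal{J}(\psi)$. It is the mean of the probability law
with density proportional to $y_{\psi}/c$. For constant $\psi$ this density is
proportional to $v^{2/\psi^{2}-1/2}e^{-4\sqrt{v}/\psi}$. Then $\sqrt{v}$ has the
gamma distribution with shape $1+4/\psi^{2}$ and rate $4/\psi$, which gives
(\ref{const}).

For the profile $\psi_{*}$ of Lemma \ref{Lode} we have $g'=2g/c^{2}$ and, by
(\ref{hjb}), $2g/c=g+\gamma-v$. Therefore
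\[
(gy_{\psi_{*}})'=\frac{2g(2-c)}{c^{2}}\,y_{\psi_{*}}
=2(\gamma-v)\,\frac{y_{\psi_{*}}}{c}.
\]
The product $gy_{\psi_{*}}$ vanishes at zero and at infinity. Integration gives
$\mathcal{J}(\psi_{*})=\gamma$. \qed

\textbf{Proof of Theorem \ref{Tmain}}. Theorem \ref{Tsqrt} gives the upper bound
for $J_{*}$. By Lemmas \ref{Lred} and \ref{Lbasic}, the lower bound amounts to the
following statement: if a sequence of stationary regimes has $\eps\to0$ and
$\Gamma\to\Gamma_{0}<\infty$, then $\Gamma_{0}\geq\gamma$.

By Lemma \ref{Lbasic}, 2), we may assume that the tuple
$(v_{i},a_{i},\xi_{i})_{i\leq m}$ converges in law, the limits of all the $v_{i}$
being one and the same variable $v$. We keep the notation $a_{i},\xi_{i}$ for the
other limits. The variable $\xi_{i}$ is independent of $(v,a_{i})$. By (H1) it has
mean $1$ and variance $\sigma_{i}^{2}$.

Put $c:=\E[\sum_{i}a_{i}\,|\,v]$. Before the passage to the limit the $a_{i}$ are
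bounded in $L^{2}$, hence uniformly integrable. So Lemma \ref{Lbasic}, 1) and 4),
and Fatou's lemma give
\begin{equation}\label{lim}
\E c=1,\qquad\E[a_{i}\,|\,v]=p_{i}c,\qquad\E[vc]\leq\Gamma_{0}.
\end{equation}

Let $G\in C^{1}[0,\infty)$ be bounded and nondecreasing, and let $h'=G$. Before
the passage to the limit put
\[
R_{i}:=h(v_{i+1})-h(v_{i})-G(v_{i})(v_{i+1}-v_{i})\geq0 .
\]
The increments of $h$ are integrable, so (\ref{zero}) holds for $F=h(v)$. With
(\ref{dv}) it yields
\[
\sum_{i}\E\Big[G(v_{i})\Big(\frac{r_{i}}{r}-a_{i}\Big)\Big]
+\sum_{i}\frac{\sigma^{2}}{\eps^{2}}\,\E R_{i}=0 .
\]
By (\ref{sstep}), $\sigma^{2}\eps^{-2}R_{i}$ converges in law to
$G'(v)a_{i}^{2}(\xi_{i}-1)^{2}/(2\sigma^{2})$. Fatou's lemma now gives
\[
\E[(1-c)G(v)]+\frac{1}{2\sigma^{2}}\sum_{i}\sigma_{i}^{2}\,\E[a_{i}^{2}G'(v)]\leq0 .
\]
Since $\E[a_{i}^{2}\,|\,v]\geq p_{i}^{2}c^{2}$, we arrive at
\begin{equation}\label{ineq}
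\E\Big[G(v)+\frac12c^{2}G'(v)\Big]\leq\E[cG(v)].
\end{equation}

Fix $\delta>0$ and put $g_{\delta}(v):=g(v+\delta)$. Apply (\ref{ineq}) to
$G=N(1-e^{-g_{\delta}/N})$ and let $N\to\infty$. By monotone convergence
(\ref{ineq}) holds for $G=g_{\delta}$. Its right-hand side is then finite by
(\ref{lim}). On the other hand, by (\ref{hjb}),
\[
g_{\delta}+\frac12c^{2}g_{\delta}'\geq c\sqrt{2g_{\delta}g_{\delta}'}
=c\,(g_{\delta}+\gamma-v-\delta).
\]
Hence $\E[c(\gamma-v-\delta)]\leq0$, and (\ref{lim}) shows that
$\Gamma_{0}\geq\gamma-\delta$. Letting $\delta\to0$ we obtain the lower bound.

In particular, $\gamma\leq\mathcal{J}(8^{1/4})<1.458$. The inequality
$\gamma>1.446$ is contained in Lemma \ref{Lode}. \qed

\section{Binomial policies}\label{Sbin}

Put $\beta_{i}:=\sigma^{2}f_{i}/\eps$, so that
$1/\beta=\sum_{i}p_{i}/\beta_{i}$. Under a binomial policy
\begin{equation}\label{cm}
\E[a_{i}\,|\,\bx^{(i)}]=\beta_{i}x_{i}^{(i)} .
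\end{equation}
The first lemma uses no other property of the policy. It therefore applies to
random probabilities as well, with $f_{i}$ denoting their means.

\begin{lemma}\label{Lid}
In any stationary regime satisfying (\ref{cm}) we have
$(K\Gamma)^{-1}\leq\beta\leq K$. If $\beta$ is bounded away from zero, then
\begin{equation}\label{id}
(2-\beta)\Gamma=\frac{2}{\beta}
+\frac{1}{\sigma^{2}}\sum_{i}\sigma_{i}^{2}\delta_{i}+O(\eps\Gamma),\qquad
\delta_{i}:=\E(a_{i}-p_{i}\beta v_{i})^{2}.
\end{equation}
\end{lemma}

\textbf{Proof}. By (\ref{cm}) and Lemma \ref{Lbasic},
\[
\E x_{i}^{(i)}=\frac{\E a_{i}}{\beta_{i}},\qquad
\|x_{i}^{(i)}\|_{2}\leq\frac{K\sqrt{\Gamma}}{\beta},\qquad
\Big\|v_{l}-\sum_{i}x_{i}^{(i)}\Big\|_{2}\leq K\eps\sqrt{\Gamma}.
\]
The first relation gives $1/\beta\leq K\sum_{i}\E v_{i}\leq K_{1}\Gamma$. The
other two give $\|v_{l}\|_{2}\leq K\sqrt{\Gamma}(1/\beta+\eps)$. By the
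Cauchy--Schwarz inequality $\Gamma\leq K\Gamma(1/\beta+\eps)$, whence
$\beta\leq K_{1}$.

Now let $\beta$ be bounded away from zero. Then
$\|v_{l}\|_{2}\leq K\sqrt{\Gamma}$ and $\E v_{l}=1/\beta+O(\eps\Gamma)$. By
(\ref{bal}) we have $\E[v_{i}a_{i}]=p_{i}\Gamma+O(\eps\Gamma)$. Therefore
\[
\E v_{l}^{2}=\sum_{i}\E[v_{i}x_{i}^{(i)}]+O(\eps\Gamma)
=\sum_{i}\frac{\E[v_{i}a_{i}]}{\beta_{i}}+O(\eps\Gamma)
=\frac{\Gamma}{\beta}+O(\eps\Gamma).
\]
Expanding the square in $\delta_{i}$, we obtain
$\E a_{i}^{2}=p_{i}^{2}\beta\Gamma+\delta_{i}+O(\eps\Gamma)$. Substitution in
(\ref{quad}) gives (\ref{id}). \qed

Since $\beta\leq K$, gated service, like any binomial policy not depending on
$\eps$, has $J=\infty$ for all small $\eps$.

We next construct a Lyapunov function for the matrices (\ref{A}). In the next two
lemmas the probabilities are nonrandom.

\begin{lemma}\label{Llyap}
Let $f^{+}\to0$ and $\beta\to\beta_{0}\in(0,\infty)$. Let $q\in[2,4]$ be different
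from $q_{0}:=1+2/\beta_{0}$. Then there is $L\in\mathbb{R}$ such that, for all
small $\eps$ and all $\bX\geq0$, the function
\[
\Phi(\bX):=\big(\|\bX\|^{2}+LS(\bX)\big)^{q/2},\qquad
S(\bX):=\sum_{j}\frac{f_{j}X_{j}^{2}}{p_{j}},
\]
lies between $\|\bX\|^{q}/2$ and $2\|\bX\|^{q}$ and satisfies
\begin{align*}
\E\Phi(\bX A)&\leq(1-K^{-1}\eps^{2})\,\Phi(\bX)\qquad\text{if }q<q_{0},\\
\E\Phi(\bX A)&\geq(1+K^{-1}\eps^{2})\,\Phi(\bX)\qquad\text{if }q>q_{0}.
\end{align*}
\end{lemma}

\textbf{Proof}. For fixed $L$ the bounds on $\Phi$ follow from
$S(\bX)\leq Kf^{+}\|\bX\|^{2}$. By homogeneity we may assume $\|\bX\|=1$. Put
$y_{j}:=f_{j}X_{j}/p_{j}$ and $Y:=\max_{j}y_{j}$. The number
$\bar f=\sum_{j}(\bar fp_{j}/f_{j})y_{j}$ is a convex combination of the $y_{j}$.
Hence
\begin{equation}\label{y}
K^{-1}\eps\leq\bar f\leq Y\leq Kf^{+},\qquad
|y_{j}-\bar f|\leq K\sqrt{\cE(\by)} .
\end{equation}
All error terms below are uniform in $\bX$.

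By (\ref{A}),
\[
\mathbf{D}:=\bX A-\bX=\sum_{i}U_{i}(\rho\bxi_{i}-\be_{i}),\qquad
U_{i}=f_{i}\Big(X_{i}+\rho\sum_{l<i}U_{l}\xi_{li}\Big).
\]
Here $U_{i}$ is independent of $\bxi_{i}$. Induction on $i$ gives
$\|U_{i}-p_{i}y_{i}\|_{4}\leq Kf^{+}Y$, and so $\|\mathbf{D}\|_{4}\leq KY$. Put
\[
D:=\sum_{j}D_{j}=\sum_{i}U_{i}(\rho\xi_{i}-1),\qquad
\Delta S:=S(\bX A)-S(\bX).
\]
Since $\Delta S=2\langle\by,\mathbf{D}\rangle+\sum_{j}f_{j}D_{j}^{2}/p_{j}$, we
have $\|\Delta S\|_{2}\leq KY^{2}$. Moreover,
\begin{gather*}
\E D=-\eps\sum_{i}p_{i}y_{i}+o(Y^{2}),\qquad
\E D^{2}=\sum_{i}\sigma_{i}^{2}p_{i}^{2}y_{i}^{2}+o(Y^{2}),\\
\E\Delta S=-2\cE(\by)+o(Y^{2}).
\end{gather*}

We have $\Phi(\bX A)/\Phi(\bX)=(1+Z)^{q/2}$, where
\[
Z:=\frac{2D+D^{2}+L\Delta S}{1+LS(\bX)}\geq-1 .
\]
For $t\geq-1$, the second order Taylor polynomial of $(1+t)^{q/2}$ at zero has
error at most $K\min(t^{2},|t|^{3})$. For fixed $L$,
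\[
\E\min(Z^{2},|Z|^{3})\leq K\big(\E|D|^{3}+\E(D^{2}+L\Delta S)^{2}\big)=O(Y^{3}).
\]
As $LS(\bX)\to0$, it follows that
\[
\frac{\E\Phi(\bX A)}{\Phi(\bX)}-1
=q\Big[\frac{q-1}{2}\sum_{i}\sigma_{i}^{2}p_{i}^{2}y_{i}^{2}
-\eps\sum_{i}p_{i}y_{i}-L\cE(\by)\Big]+o(Y^{2}).
\]
By (\ref{y}) the expression in square brackets equals
\[
\sigma^{2}\bar f^{2}\Big(\frac{q-1}{2}-\frac{1}{\beta}\Big)-L\cE(\by)
+O\big(\bar f\sqrt{\cE(\by)}+\cE(\by)\big),
\]
where the last term does not depend on $L$. Choose $L$ with the sign of $q_{0}-q$
and with $|L|$ large. Then, for small $\eps$, this expression has the sign of
$q-q_{0}$ and absolute value at least $K^{-1}(\bar f^{2}+\cE(\by))$. By (\ref{y})
the latter is at least $K_{1}^{-1}Y^{2}\geq K_{2}^{-1}\eps^{2}$, so the term
$o(Y^{2})$ is negligible. \qed

\begin{lemma}\label{Lerg}
Let the conditions of Lemma \ref{Llyap} hold with $q<q_{0}$. Then for each small
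$\eps$ the policy has a stationary regime. For any initial state,
$\sup_{n}\E V(t_{n})^{q}<\infty$, and the variable
$\Upsilon:=\min\{n\geq1:V(t_{n})=0\}$ has a finite exponential moment.
\end{lemma}

\textbf{Proof}. Start a cycle from a state $\bX$ with workload $V$. By
(\ref{step}), $\bX^{(i+1)}=\bX^{(i)}H^{(i)}+\mathbf{R}_{i}$, where
\[
\mathbf{R}_{i}=(u_{i}-f_{i}X_{i}^{(i)})(\rho\bxi_{i}-\be_{i})+\mathbf{r}_{i}
+\boldsymbol{\eta}.
\]
Since $u_{i}/b_{i}$ is conditionally binomial,
$\|\mathbf{R}_{i}\|_{4}\leq K\sqrt{1+V}$. The vector $\mathbf{R}_{i}$ is
independent of $H^{(i+1)},\ldots,H^{(m)}$, and hence
$\|\bX^{(m+1)}-\bX A\|_{4}\leq K\sqrt{1+V}$. We also have
\[
|\Phi(\bX')-\Phi(\bX'')|\leq K\|\bX'-\bX''\|\,(\|\bX'\|+\|\bX''\|)^{q-1}.
\]
By H\"older's inequality and Lemma \ref{Llyap},
\[
\E\Phi(\bX^{(m+1)})\leq\E\Phi(\bX A)+K(1+V)^{q-1/2}\leq\lambda\Phi(\bX)+C
\]
with some $\lambda<1$ and $C<\infty$ depending on $\eps$.

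Iteration gives the bound on the moments. The sets $\{\Phi\leq M\}$ are finite,
and $\mathbf{0}$ is accessible from every state. So the geometric drift criterion
\cite[Chapter 15]{MT09} gives the statement on $\Upsilon$, and also a stationary
law with $\E V^{q}<\infty$. As $q\geq2$, the means of the $w_{i}$ are finite by
(\ref{w}). \qed

\textbf{Proof of Theorem \ref{Tbin}}. 1) Since $q_{0}>2$, a stationary regime
exists by Lemma \ref{Lerg} with $q=2$. Put
$y_{j}^{(i)}:=\beta_{j}x_{j}^{(i)}/p_{j}$. Apply (\ref{test}) to
$F=\sum_{j}\beta_{j}x_{j}^{2}/p_{j}$, for which $M\leq Kf^{+}/\eps$. By
(\ref{cm}) we get
\[
\sum_{i}\E\big[p_{i}y_{i}^{(i)}\langle\by^{(i)},P_{i}-\be_{i}\rangle\big]
=O(f^{+}\Gamma).
\]
By (\ref{cm}) and Lemma \ref{Lbasic}, 2),
\[
\|y_{i}^{(i)}\|_{2}\leq K\sqrt{\Gamma},\qquad
\|\by^{(i)}-\by^{(l)}\|_{2}\leq Kf^{+}\sqrt{\Gamma}.
\]
So all the upper indices in the sum may be replaced by the same $l$, which gives
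$\E\cE(\by^{(l)})=O(f^{+}\Gamma)$ for each $l$.

The number $\beta v_{i}=\sum_{j}(\beta p_{j}/\beta_{j})y_{j}^{(i)}$ is a convex
combination of the $y_{j}^{(i)}$. Hence
$\E(y_{i}^{(i)}-\beta v_{i})^{2}=O(f^{+}\Gamma)$ by (\ref{gap}). The formula for
the binomial variance gives $\E(a_{i}-p_{i}y_{i}^{(i)})^{2}\leq K\eps\,\E a_{i}$.
Thus $\delta_{i}=o(\Gamma)$, and (\ref{id}) shows that
$\Gamma\to2/(\beta_{0}(2-\beta_{0}))$. It remains to use Lemmas \ref{Lred} and
\ref{Lbasic}.

2) The upper bound follows from 1) with $f_{i}=\eps/\sigma^{2}$. For the lower
bound, consider binomial policies, possibly with random probabilities, for which
$\eps^{2}J$ is bounded along a sequence $\eps\to0$. By Lemmas \ref{Lred} and
\ref{Lbasic} they have stationary regimes with
\[
\Gamma\leq(1+O(\eps))\,\frac{\eps^{2}J}{r\sigma^{2}}.
\]
By Lemma \ref{Lid}, $\beta$ is bounded away from zero and infinity. Multiplying
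(\ref{id}) by $\beta$, we get
\begin{equation}\label{two}
\Gamma=2+(1-\beta)^{2}\Gamma
+\frac{\beta}{\sigma^{2}}\sum_{i}\sigma_{i}^{2}\delta_{i}+o(1).
\end{equation}
Hence $\liminf\Gamma\geq2$.

3) Sufficiency follows from 1) and 2). Conversely, let $J\sim J_{\mathrm{bin}}$.
Then $\Gamma\to2$, and (\ref{two}) gives $\beta\to1$ and $\delta_{i}\to0$ for all
$i$. It remains to show that $f_{i}\to0$.

Continue the stationary regime into the next cycle, and consider the steps
$l=i,\ldots,i+m-1$, reading station indices modulo $m$. By (\ref{cm}) and
Jensen's inequality,
$\|\beta_{i}x_{i}^{(l)}-p_{i}\beta v_{l}\|_{2}^{2}\leq\delta_{i}$ for $l=i$ and
$l=i+m$. Therefore $\beta_{i}(x_{i}^{(i+m)}-x_{i}^{(i)})\to0$ in $L^{2}$. In view
of (\ref{sstep}) this means that
\[
f_{i}\sum_{l=i}^{i+m-1}a_{l}\big(\xi_{li}-I\{l=i\}\big)\to0\quad\text{in }L^{2}.
\]
Since $a_{l}-p_{l}\beta v_{i}\to0$ in $L^{2}$ and $\bp P=\bp$, we also have
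$\sum_{l}a_{l}(P_{li}-I\{l=i\})\to0$ in $L^{2}$. The remaining terms
$a_{l}(\xi_{li}-P_{li})$ are orthogonal. Hence
\[
f_{i}^{2}\sum_{l}\E a_{l}^{2}\ \Var\xi_{li}\to0 .
\]
By (H3) and the bound $\E a_{l}^{2}\geq K^{-1}$, we conclude that $f_{i}\to0$.
\qed

\textbf{Proof of Theorem \ref{Ttail}}. By Theorem \ref{Tbin}, 3), it suffices to
prove the general statement. In it $q_{0}=1+2/\beta_{0}$ belongs to $(2,4)$.

Iterating the inequalities of Lemma \ref{Llyap}, we see that for each fixed $q$
and all small $\eps$ we have $s(q)<1$ if $2\leq q<q_{0}$, and $s(q)>1$ if
$q_{0}<q\leq4$. By Jensen's inequality, $s(q)<1$ implies $s(x)<1$ for all
$x\in(0,q]$. Hence $\kappa\to q_{0}$.

Let $1\leq x<q_{0}$, and choose $q\geq2$ with $x<q<q_{0}$. By Minkowski's
inequality and Lemma \ref{Lerg}, the cycle lengths $T_{n}:=t_{n}-t_{n-1}$ satisfy
\[
\sup_{n}\|T_{n}\|_{q}\leq K\sup_{n}\big(1+\|V(t_{n-1})\|_{q}\big)<\infty .
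\]
Since $\Theta\leq t_{\Upsilon}$, H\"older's inequality gives
\[
\|\Theta\|_{x}\leq\sum_{n\geq1}\|T_{n}\|_{q}\,
\mathbf{P}(\Upsilon\geq n)^{1/x-1/q}<\infty .
\]
This also covers the moments of order less than $1$.

Finally, let $x>q_{0}$ and choose $q$ with $q_{0}<q\leq\min(x,4)$. Consider the
family formed by the initial customer, the customers replacing it, those
replacing them, and so on. All its services take place within the busy period.
Given the environments of the first $n$ cycles, the mean workload vector of the
family at time $t_{n}$ is $b_{1}\be_{1}A_{1}\cdots A_{n}$. The conditional mean of
the time spent on the family in the next cycle is at least
$\min_{i}(f_{i}d_{i})$ times the norm of this vector. By Jensen's inequality and
Lemma \ref{Llyap},
\[
\E\Theta^{q}\geq\big(b_{1}\min_{i}f_{i}d_{i}\big)^{q}\,
\E\|\be_{1}A_{1}\cdots A_{n}\|^{q}\to\infty,\qquad n\to\infty .
\]
Thus $\E\Theta^{x}=\infty$. \qed

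\begin{thebibliography}{99}

\bibitem{Bor88} Borkar V.S. A convex analytic approach to Markov decision
processes. \textit{Probab. Theory Related Fields} 78 (1988), 583--602.

\bibitem{BG87} Boxma O.J., Groenendijk W.P. Pseudo-conservation laws in
cyclic-service systems. \textit{J. Appl. Probab.} 24 (1987), 949--964.

\bibitem{CM15} \c{C}elik G.D., Modiano E. Scheduling in networks with
time-varying channels and reconfiguration delay. \textit{IEEE/ACM Trans.
Networking} 23 (2015), 99--113.

\bibitem{ES12} Eryilmaz A., Srikant R. Asymptotically tight steady-state queue
length bounds implied by drift conditions. \textit{Queueing Syst.} 72 (2012),
311--359.

\bibitem{HDP22} Hu Y., Dong J., Perry O. Asymptotic optimality of the
binomial-exhaustive policy for polling systems with large switchover times.
\textit{Ann. Appl. Probab.} 32 (2022).

\bibitem{Kar87} Karmarkar U.S. Lot sizes, lead times and in-process inventories.
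\textit{Management Sci.} 33 (1987), 409--418.

\bibitem{Levy91} Levy H. Binomial-gated service: a method for effective operation
and optimization of polling systems. \textit{IEEE Trans. Commun.} 39 (1991),
1341--1350.

\bibitem{LSB90} Levy H., Sidi M., Boxma O.J. Dominance relations in polling
systems. \textit{Queueing Syst.} 6 (1990), 155--171.

\bibitem{MMPP07} MacPhee I., Menshikov M., Petritis D., Popov S. A Markov chain
model of a polling system with parameter regeneration. \textit{Ann. Appl.
Probab.} 17 (2007), 1447--1473.

\bibitem{MMPP08} MacPhee I., Menshikov M., Petritis D., Popov S. Polling systems
with parameter regeneration, the general case. \textit{Ann. Appl. Probab.} 18
(2008), 2131--2155.

\bibitem{Mei07} van der Mei R.D. Towards a unifying theory on branching-type
polling systems in heavy traffic. \textit{Queueing Syst.} 57 (2007), 29--46.

\bibitem{MT09} Meyn S.P., Tweedie R.L. \textit{Markov Chains and Stochastic
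Stability}, 2nd ed. Cambridge University Press, 2009.

\bibitem{RW98} Reiman M.I., Wein L.M. Dynamic scheduling of a two-class queue
with setups. \textit{Oper. Res.} 46 (1998), 532--547.

\bibitem{Res93} Resing J.A.C. Polling systems and multitype branching processes.
\textit{Queueing Syst.} 13 (1993), 409--426.

\bibitem{V09} Vatutin V.A. Polling systems and multitype branching processes in
random environment counted by random characteristics. arXiv:0910.0943.

\bibitem{V10} Vatutin V.A. Multitype branching processes with immigration in
random environment and polling systems. arXiv:1004.4973.

\end{thebibliography}

\end{document}
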